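# Examples of Persistent Oscillation in Multiplicative Updates with Convex Soft Floors for NMF of Rank at Least Six

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eight multiplicative updates for nonnegative matrix factorization (NMF) are known to be globally convergent when each updated value $s$ is replaced by $\max(\epsilon,s)$. We ask whether $\epsilon\sigma(s/\epsilon)$ can be used instead, where $\sigma$ is any other convex function between $\max(1,s)$ and $1+s$. We call such a function a soft floor. For each of the eight updates, each soft floor and each rank $r\ge6$, we construct an open set of positive data matrices whose size depends on these choices. For each of these matrices, the factors oscillate forever from an open set of initial values, for all sufficiently small $\epsilon$, with an amplitude that does not tend to zero with $\epsilon$. In contrast, for positive data and one fixed positive factor, the two updates of Lee and Seung are globally convergent with every soft floor.

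## 1. Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix by a product $WH$ of two nonnegative matrices. The columns of $W$ are interpreted as the parts from which the data are built [1]. It therefore matters whether an algorithm settles on its factors, and not only whether the error settles.

The standard algorithms are the multiplicative updates of Lee and Seung [1, 2], which Yang and Oja [3] extended to eleven error functions. To keep the variables away from zero, Gillis and Glineur [4] replaced each updated value $s$ by $\max(\epsilon,s)$. Takahashi and Hibi [5] proved global convergence of the two Lee–Seung rules modified in this way. Takahashi, Katayama and Takeuchi [6] then gave a general sufficient condition that covers eight of the eleven rules (see also [7]). The same maximum is used in recent convergence theorems for extrapolated updates [8] and tensor models [9]. Other modifications change the step size [10] or add a constant to the denominator [11]. We know of no published result that decides whether the NMF updates remain convergent when the maximum is replaced by, for example, $s+\epsilon$ or $\sqrt{s^2+\epsilon^2}$.

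In this paper, we show that the result of [6] cannot be extended in this direction. For all eight rules and every rank $r\ge6$, global convergence fails for every other convex floor in the class defined in Section 3, even one that only rounds off the corner of the maximum. The failure occurs on open sets of data and initial values that do not depend on $\epsilon$. Its cause is a slow drift along a family of local minimizers. The drift is a gradient flow for the maximum, whereas a soft floor lets it circulate.

Drift along a manifold of fixed points is a known idea in singular perturbation theory [12] and in the analysis of stochastic gradient descent [13]. The local stability of multiplicative updates was studied in [14], and the control of the nonuniqueness of NMF through zero patterns in [15]. Our contribution is to compute the drift caused by a floor and to construct data for which it never stops.

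## 2. NMF and Eight Multiplicative Updates

Let $X$ be a positive $m\times n$ matrix, and let $r<\min\{m,n\}$. We consider the problem

$$\text{minimize } D(W,H)\quad\text{subject to } W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}. \tag{1}$$

The columns of $W$ and the rows of $H$ are numbered $0,\dots,r-1$, and we write $Y=WH$. After multiplication by a positive constant, each of the eight error functions covered by [6] satisfies

$$R_{ij}:=\frac{\partial D}{\partial Y_{ij}}=p(Y_{ij})\,\varphi(X_{ij}/Y_{ij}),$$

with $p$ and $\varphi$ as in Table 1. We call $R$ the residual.

Let $z_a$ denote an entry of $W$ or $H$. Applying $p$ entrywise, we put

$$\gamma_a=(RH^T)_{ik},\quad \pi_a=(p(Y)H^T)_{ik}\qquad\text{if } z_a=W_{ik},$$

$$\gamma_a=(W^TR)_{kj},\quad \pi_a=(W^Tp(Y))_{kj}\qquad\text{if } z_a=H_{kj}.$$

Thus $\gamma_a=\partial D/\partial z_a$. One iteration of the original update applies

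$$z_a\leftarrow z_a\Psi(\gamma_a/\pi_a) \tag{2}$$

to all entries of $W$ and then, using the new $W$, to all entries of $H$.

Table 1: The first eight rules of [6, Table 1], written in the form (2).

| Error function | $p(s)$ | $\varphi(s)$ | $\Psi(u)$ |
|---|---|---|---|
| Euclidean distance | $s$ | $1-s$ | $1-u$ |
| I-divergence | $1$ | $1-s$ | $1-u$ |
| Dual I-divergence ($\alpha=0$) | $1$ | $-\ln s$ | $e^{-u}$ |
| Itakura–Saito divergence | $1/s$ | $1-s$ | $(1-u)^{1/2}$ |
| $\alpha$-divergence, $\alpha\ne0$ | $1$ | $(1-s^\alpha)/\alpha$ | $(1-\alpha u)^{1/\alpha}$ |
| $\beta$-divergence | $s^\beta$ | $1-s$ | $(1-u)^{1/\max(1,\beta,1-\beta)}$ |
| Log-Quad cost | $1+2s$ | $1-s$ | $(1-u)^{1/2}$ |
| $\alpha\beta$-Bregman, $\alpha\ge1$, $0<\beta<1$ | $\alpha(\alpha-1)s^{\alpha-1}+\beta(1-\beta)s^{\beta-1}$ | $1-s$ | $(1-u)^{1/(\alpha-\beta+1)}$ |

We use the following common properties.

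- The function $p$ is smooth and positive, and $sp'(s)/p(s)$ is bounded. For some real $\lambda$, the ratio $p(s)/s^\lambda$ has a finite positive limit as $s\to0$.
- The functions $\varphi$ and $\Psi$ are smooth with negative derivatives, and $\Psi$ is positive on the range of $\varphi$. Also $\varphi(1)=0$, $\varphi'(1)=-1$, $\Psi(0)=1$ and $\eta:=-\Psi'(0)\in(0,1]$.

Write $R'_{ij}=\partial R_{ij}/\partial Y_{ij}$. Entrywise, with $s=X/Y$, we have $YR'/p=(Yp'/p)\varphi(s)-s\varphi'(s)$. Hence there is $u_*>0$ with the following property. Any $Y_{ij}>0$ and any $R_{ij}$ with $|R_{ij}|\le u_*p(Y_{ij})$ determine a unique $X_{ij}>0$, and then

$$\frac12<\frac{Y_{ij}R'_{ij}}{p(Y_{ij})}<\frac32. \tag{3}$$

## 3. Oscillation of Update Rules with Soft Floors

A *floor* is a convex function $\sigma$ on $[0,\infty)$ such that

$$\max(1,s)\le\sigma(s)\le1+s.$$

Every floor is nondecreasing and 1-Lipschitz, and $\sigma(s)-s$ has a limit $\sigma_\infty\ge0$ as $s\to\infty$. We call $\max(1,s)$ the *hard floor* and every other floor *soft*. With $\sigma_\epsilon(s)=\epsilon\sigma(s/\epsilon)$, the modified update is

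$$z_a\leftarrow\sigma_\epsilon\bigl(z_a\Psi(\gamma_a/\pi_a)\bigr), \tag{4}$$

again applied first to $W$ and then to $H$.

A soft floor changes the fixed points, so we do not require its limits to solve any prescribed problem. We call (4) *globally convergent* if, from every initial value with entries at least $\epsilon$, the sequence has a limit point and all its limit points are fixed points of (4). For the hard floor, the fixed points are the stationary points of $D$ under the constraints $z_a\ge\epsilon$, and all eight rules are globally convergent [6, 7].

We first observe that soft floors are harmless on the subproblems of Lee and Seung.

**Proposition 1** Let $X$ and $H$ be fixed positive matrices, and let $D$ be the Euclidean distance or the I-divergence. For every floor and every $\epsilon>0$, the update (4) of $W$ alone is globally convergent.

*Proof* Let $f_a$ be the right-hand side of (2) for $a=(i,k)$. In the two cases it is at most $(XH^T)_{ik}/(HH^T)_{kk}$ and $\sum_jX_{ij}/\sum_jH_{kj}$, respectively. After one step the entries therefore stay in an interval $[\epsilon,C]$, on which $f_a\ge c>0$. After two steps they stay in $I=[\sigma_\epsilon(c),C]$. For $w\in I$, let $s(w)\ge c$ be the largest solution of $\sigma_\epsilon(s)=w$. This function is continuous and increasing.

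Up to constants, the auxiliary functions of [2] are the sums over $a$ of

$$c_a\Bigl(\frac{w^2}{2f_a}-w\Bigr)\quad\text{and}\quad c_a(w-f_a\ln w).$$

Here $w$ is the new value of the entry, and $c_a=(XH^T)_{ik}$ and $c_a=\sum_jH_{kj}$, respectively. Add to each term a penalty whose derivative is $c_a(1-w/s(w))$ in the first case and $c_a(s(w)/w-1)$ in the second. The derivative of the resulting function has the sign of $s(w)-f_a$, so its unique minimizer on $I$ is $\sigma_\epsilon(f_a)$.

The penalties do not depend on the current $W$. Hence $D$ plus the penalties is a continuous function that decreases strictly except at fixed points. Since the update is continuous, every limit point is a fixed point. □

These penalties depend on $H$, so the argument does not apply when both factors are updated. Our main result shows that no other argument can succeed.

**Theorem 1** Fix a rule in Table 1, a soft floor $\sigma$ and an integer $r\ge6$. There exist $m,n>r$ and a nonempty open set of positive $m\times n$ matrices such that each $X$ in this set has the following property. There are a nonempty open set $U$ of positive pairs $(W,H)$ and constants $c,s_0,\epsilon_0>0$ such that all entries of all pairs in $U$ exceed $\epsilon_0$ and, for every initial value in $U$:

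1. For every $\epsilon\in(0,\epsilon_0]$, the sequence generated by (4) is bounded and satisfies
$$\|w^{(l+\lceil s_0/\epsilon\rceil)}-w^{(l)}\|\ge c\quad\text{for all sufficiently large } l,$$
where $w^{(l)}$ is column $0$ of $W^{(l)}$ normalized to have sum one.
2. For every $\epsilon\in(0,\epsilon_0]$, no limit point of this sequence is a fixed point of (4).
3. The sequence generated by the original update (2) converges to a stationary point of (1).

*Proof* See Section 4. □

Together with [6, 7], this gives a necessary and sufficient condition: for a given rule and $r\ge6$, a floor makes (4) globally convergent for all positive data of all sizes and all $\epsilon>0$ if and only if it is the hard floor.

For the data in Theorem 1 and $\epsilon\le\epsilon_0$, there is also no continuous function that decreases strictly outside the fixed points, as Zangwill's theorem [16] would require. Thus no regularized error function can restore the proof in [6]. Since $w^{(l)}$ is normalized, the oscillation is not a mere exchange of scale between $W$ and $H$.

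## 4. Proof of Theorem 1

The proof has three steps.

1. (Reduction) Near a suitable family of local minimizers, (4) follows a vector field with step size $\epsilon$.
2. (Construction) There are data for which this field can be computed.
3. (Trapping) For these data, the field has a trapping region in which $w^{(l)}$ cannot come to rest.

### 4.1. Reduction to a Vector Field

For $0<\rho<1$, let $t(\rho)$ be the unique fixed point of the contraction $t\mapsto\sigma(\rho t)$. An entry that is repeatedly multiplied by $\rho$ and passed through $\sigma_\epsilon$ settles at $\epsilon t(\rho)$. For positive $u$ in the range of $\varphi$, put $\tau(u)=t(\Psi(u))$.

**Lemma 1** The function $\tau$ is positive, nonincreasing and locally Lipschitz, and $\tau(u)=O(1/u)$ as $u\to0$. If $\sigma$ is soft, there are arbitrarily small $u>0$ at which $\tau'(u)$ exists and is negative.

*Proof* The function $t$ is nondecreasing and satisfies $1\le t(\rho)\le1/(1-\rho)$. Since $\sigma$ is 1-Lipschitz,

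$$(1-\rho)|t(\rho)-t(\rho')|\le|\rho-\rho'|\,t(\rho').$$

This proves the first assertion.

A soft floor has $\sigma(1)>1$, so $t(\rho)\ge\sigma(\rho)>1$ for $\rho$ near $1$. By convexity, $\sigma$ is injective where it exceeds $1$. Hence $t$ is strictly increasing near $1$, and $\tau$ is strictly decreasing near $0$. Being locally absolutely continuous, $\tau$ has a negative derivative somewhere in every interval there. □

Divide the indices $a$ into two sets $\mathcal P$ and $\mathcal Z$. Let $y\mapsto z(y)$ be a smooth embedding of an open set $\Omega$ into the positive orthant of $\mathbb R^{\mathcal P}$. We regard $z(y)$ as a pair $(W,H)$ whose entries in $\mathcal Z$ vanish. We call this family *regular* if the following conditions hold at each of its points.

- (R1) $W$ and $H$ have rank $r$, $WH$ is positive, and (3) holds.
- (R2) $\gamma_a=0$ for $a\in\mathcal P$ and $\gamma_a>0$ for $a\in\mathcal Z$.
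- (R3) The Hessian $Q$ of $D$ on $\mathbb R^{\mathcal P}$ is positive semidefinite, and its kernel is the tangent space of the family.

Let $P=\operatorname{diag}(\pi_a/(\eta z_a))_{a\in\mathcal P}$. Denote the diagonal blocks of $P$ and $Q$ by $P_W,P_H,Q_W,Q_H$, and the lower off-diagonal block of $Q$ by $Q_{HW}$. For a variation $\xi=(\xi_W,\xi_H)\in\mathbb R^{\mathcal P}$,

$$\xi^TQ\xi=\sum_{ij}\Bigl[R'_{ij}(\xi_WH+W\xi_H)_{ij}^2+2R_{ij}(\xi_W\xi_H)_{ij}\Bigr]. \tag{5}$$

The Cauchy–Schwarz inequality gives $(\xi_WH)_{ij}^2\le Y_{ij}\sum_k(\xi_W)_{ik}^2H_{kj}/W_{ik}$, where the sum is over $W_{ik}>0$. With (R1), and by symmetry, we obtain

$$0\prec Q_W\preceq\tfrac32P_W,\qquad 0\prec Q_H\preceq\tfrac32P_H. \tag{6}$$

On the family we define a symmetric bilinear form $G$ and a differential form $\omega$ by

$$G(\xi,\xi')=\xi^TP\xi'-\xi_H^TQ_H\xi'_H, \tag{7}$$

$$\omega=\sum_{a\in\mathcal Z}\tau(\gamma_a/\pi_a)\,d\gamma_a-\frac{\sigma_\infty}{\eta}\sum_{a\in\mathcal P}\pi_a\,d\ln z_a. \tag{8}$$

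A tangent vector satisfies $Q\xi=0$, and hence $\xi_W^TQ_W\xi_W=\xi_H^TQ_H\xi_H$. Therefore (6) implies

$$G(\xi,\xi)\ge\tfrac14\,\xi^TP\xi. \tag{9}$$

In the coordinates $y$ we thus obtain a continuous vector field $F=-G^{-1}\omega$. For the hard floor, $\tau=1$ and $\sigma_\infty=0$, so $\omega$ is the differential of $\sum_{a\in\mathcal Z}\gamma_a$. For a soft floor, $\omega$ need not be closed.

A *trap* for a vector field $F$ on $\Omega$ is a compact set $K=\{y\in\Omega: V_i(y)\le0\text{ for all }i\}$ with nonempty interior. Here the $V_i$ are finitely many smooth functions such that $dV_i(F)<0$ at every point of $K$ where $V_i=0$. A trap remains a trap when $F$ is multiplied by a positive constant or perturbed slightly in the uniform norm.

**Lemma 2** Let $K$ be a trap for the field $F$ of a regular family. There is a nonempty open set $U$ of pairs, with entries bounded away from zero, that has the following properties. From every point of $U$, the update (2) converges to a point of the family. For all small $\epsilon$, the update (4) started in $U$ satisfies, for all sufficiently large $l$,

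$$(W^{(l)},H^{(l)})=z(y_l)+O(\epsilon),\qquad y_l\in K,\qquad y_{l+1}=y_l+\epsilon F(y_l)+o(\epsilon). \tag{10}$$

The error terms are uniform in $l$ and in the initial value.

*Proof* Put

$$B=\begin{pmatrix}P_W&0\\Q_{HW}&P_H\end{pmatrix}.$$

On $\mathbb R^{\mathcal P}$, one iteration of (2) is smooth near the family, fixes $z(y)$, and has derivative $I-B^{-1}Q$ there. For tangent vectors, $\xi^TB\xi'=G(\xi,\xi')$. By (9), the space

$$N_y=\operatorname{range}(B^{-1}Q)=\{\chi:\xi^TB\chi=0\text{ for all tangent }\xi\}$$

is complementary to the tangent space.

Near $z(K)$ we can therefore use smooth coordinates $(y,\chi,v)$. The entries in $\mathcal P$ are $z=z(y)+\chi$ with $\chi\in N_y$, and $v\ge0$ is the vector of entries in $\mathcal Z$. We measure $\chi$ by $\|\chi\|=(\chi^TQ\chi)^{1/2}$ and $v$ by the maximum norm.

*Attraction.* For $\chi\in N_y\setminus\{0\}$, the vector $\Delta=B^{-1}Q\chi$ is nonzero. The classical identity for semidefinite iterations [17] reads

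$$\|\chi-\Delta\|^2=\|\chi\|^2-\Delta^T(B+B^T-Q)\Delta.$$

Here $B+B^T-Q=\operatorname{diag}(2P_W-Q_W,\,2P_H-Q_H)$ is positive definite by (6). So the derivative contracts $N_y$, uniformly on $K$.

Moreover, $\rho_a(y):=\Psi(\gamma_a/\pi_a)<1$ for $a\in\mathcal Z$, and $0\le\sigma_\epsilon(s)-s\le\epsilon$. Mark the next iterate by $+$. There are $C$ and $\rho_0<1$ such that, for $y\in K$ and small $\chi,v,\epsilon$,

$$|y^+-y|\le C(\|\chi\|+|v|+\epsilon),\qquad \|\chi^+\|\le\rho_0\|\chi\|+C(|v|+\epsilon),\qquad |v^+|\le\rho_0|v|+\epsilon.$$

For a large constant $C'$, the quantity $E=\|\chi\|+C'|v|$ then satisfies $E^+\le\rho_1E+O(\epsilon)$ with $\rho_1<1$.

Let $U$ be a small ball with positive closure, on which $E$ is small and $y$ is close to an interior point of $K$. For (2), the same estimates hold with $\epsilon=0$. Thus $E$ decays geometrically, and $y$ stays in $K$ and converges.

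For (4), put $l_0=\lceil\epsilon^{-1/2}\rceil$. During the first $2l_0$ iterations, $y$ moves by $O(E^{(0)}+\sqrt\epsilon)$ and so stays in $K$. From iteration $l_0$ on, $E=O(\epsilon)$ as long as $y$ remains in $K$.

*Drift.* In this regime $y$ moves by $O(\epsilon)$ per iteration, and the factor that multiplies $v_a$ is $\rho_a(y)+O(\epsilon)$. Hence $h_a=|v_a/\epsilon-t(\rho_a(y))|$ satisfies $h_a^+\le\rho_0h_a+O(\epsilon)$. From iteration $2l_0$ on, both $v_a$ and $v_a^+$ therefore equal $\epsilon t(\rho_a(y))+O(\epsilon^2)$.

On the entries in $\mathcal P$, which are bounded away from zero, $\sigma_\epsilon(s)=s+\epsilon\sigma_\infty+o(\epsilon)$. Expanding the two half-steps and using the symmetry of the second derivatives of $D$, we get

$$B(z^+-z)=-Q\chi-\epsilon\sum_{a\in\mathcal Z}t(\rho_a)\nabla_z\gamma_a+\epsilon\sigma_\infty P\mathbf 1+o(\epsilon).$$

Multiply on the left by $\xi^T$ for a tangent vector $\xi$. This removes $Q\chi$ and the $N_y$-component of $z^+-z$, and leaves $G(y^+-y)=-\epsilon\omega+o(\epsilon)$. This is the recursion in (10).

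*Invariance.* By compactness there is $h>0$ such that $dV_i(F)<-h$ on $K\cap\{V_i\ge-h\}$. For small $\epsilon$, one step decreases $V_i$ on this set, and it cannot make $V_i$ positive from the rest of $K$. Thus $y$ never leaves $K$. □

### 4.2. Construction of the Data

We specify $W$, $H$ and $R$, which determine $X$ as explained in Section 2.

Rows and columns will carry positive weights. All sums over them are weighted, including those in $RH^T$, $W^TR$, $\pi_a$, (5), (7) and (8). Rational weights are realized by repeating each row and column $N$ times its weight, for a common denominator $N$. This multiplies $G$ and $\omega$ by $N^2$ and leaves $F$ unchanged. Weights that depend on $\delta$ or $\mu$ below are rounded to rationals, with a relative error that tends to zero with that parameter.

The small positive parameters are chosen in the order $\iota,u,\nu,u',\delta,\mu$.

**The core.** Let $\Gamma=\{3,\dots,r-1\}$, and let $J$ range over the sets obtained by deleting one element of $\Gamma$. Since $r\ge6$, any two such sets intersect. We use the following supports:

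- row supports: $J$, $J\cup\{0,1\}$, $J\cup\{0,2\}$;
- column supports: $J$, $J\cup\{1\}$, $J\cup\{2\}$, $J\cup\{0,1,2\}$.

Let $\Sigma$ be the $r\times r$ matrix with zeros on the diagonal and at $(1,0)$ and $(2,0)$, and ones elsewhere. Then $\Sigma_{k'k}=1$ if and only if some row support contains $k'$ but not $k$. This is also equivalent to the existence of a column support that contains $k$ but not $k'$.

Let $W^c$ have the row $\mathbf e_k+\iota\mathbf 1_S$ for each row support $S$ and each $k\in S$. Here $\mathbf e_k$ is a unit vector and $\mathbf 1_S$ is the indicator vector of $S$. Define the columns of $H^c$ in the same way from the column supports. All these rows and columns have weight $1$. For small $\iota$, both matrices have rank $r$.

For small $\iota$ there are also matrices $\Lambda^W$ and $\Lambda^H$, positive at the zeros of $W^c$ and $H^c$ respectively and zero elsewhere, such that

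$$(W^c)^T\Lambda^W=\Sigma=\Lambda^H(H^c)^T.$$

Indeed, the rows whose supports omit $k$ lie in the coordinate subspace indexed by $\{k':\Sigma_{k'k}=1\}$. At $\iota=0$ they are its unit vectors, each occurring at least once. So they span this subspace, and column $k$ of $\Sigma$ is a combination of them with positive coefficients. Both facts persist for small $\iota$. The argument for $\Lambda^H$ is the same. Fix such an $\iota\in(0,1)$.

Choose $W^\sharp$ and $H^\sharp$ with $(W^c)^TW^\sharp=H^\sharp(H^c)^T=I$, and put

$$R^c=\Lambda^WH^\sharp+W^\sharp\Lambda^H-W^\sharp\Sigma H^\sharp.$$

Then $R^c(H^c)^T=\Lambda^W$ and $(W^c)^TR^c=\Lambda^H$.

**Barriers and balancing columns.** For $k=1,2$, we add:

- a *barrier row* of $W$, with $\delta$ in positions $0$ and $3-k$ and ones elsewhere;
- a *barrier column* of $H$, with $\delta$ in position $k$ and ones elsewhere;
- a *balancing column* of $H$, of weight $1$, with $L_k\ge1$ in position $k$ and ones elsewhere.

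Each barrier has weight $\sqrt\delta$ times a positive constant, which is chosen in the proof of Lemma 5. We call all rows and columns introduced so far *main*. Summing over them, we define

$$M_k^J=\sum_iW_{ik}(W\mathbf 1_J)_i^\lambda,\qquad N_k^J=\sum_jH_{kj}(\mathbf 1_J^TH)_j^\lambda.$$

For $k\le2$ these numbers do not depend on $J$, by symmetry, and we omit $J$. For $k=1,2$, put $m_k=M_k/M_0$ and $n_k=N_k/N_0$. As $\delta\to0$, each $M_k^J$ tends to its value for the core. In particular, $m_1$ and $m_2$ have a common limit $\bar m>0$.

Put $\nu_1=\nu$, $\nu_2=1-\nu$ and

$$(b_{11},b_{21})=(1,\tfrac12),\qquad (b_{12},b_{22})=(\tfrac34\nu,\tfrac16\nu),\qquad b_{kq}=1\quad(k\ne1,2;\ q=1,2).$$

For $k=1,2$, let

$$\bar b_k=\sum_q\nu_qb_{kq},\qquad \hat b_k=\sum_q\nu_qb_{kq}\frac{\tau(ub_{kq})}{\tau(u)}\ge\bar b_k.$$

We choose $L_k$ so that

$$n_k=\hat b_k/(m_k\bar b_k^2). \tag{11}$$

This is possible for small $\nu$ and $\delta$. The right-hand side is at least $1/(m_k\bar b_k)$, which is large, while $n_k$ is an increasing affine function of $L_k$ and does not depend on $L_{3-k}$. As $\delta\to0$, $L_k$ has a finite limit that does not depend on the constants in the barrier weights.

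**Probes.** For each $J$ we add two *probe columns* $(J,q)$, $q=1,2$, to $H$ and one *probe row* to $W$. All three equal $\mu\mathbf 1_J$. Their weights are

$$\frac{\nu_q\,\mu^{-1/2}}{|\Gamma|\,p(\mu)\,u\tau(u)M_0}\ \text{ for the columns},\qquad \frac{\mu^{-1/2}}{|\Gamma|\,p(\mu)\,u'\tau(u')N_0}\ \text{ for the row}.$$

With these weights, the probes will dominate $\omega$ but contribute almost nothing to $G$.

Using $W^\sharp$ and $H^\sharp$, choose vectors $g^{Jq}$ and $g^J$ such that

$$((W^c)^Tg^{Jq})_k=ub_{kq}M_k^J,\qquad (H^cg^J)_k=u'N_k^J\qquad(k\notin J), \tag{12}$$

and such that both left-hand sides vanish for $k\in J$. For small $\delta$, the entries of $g^{Jq}$ are bounded in absolute value by $Cu$, where $C$ depends only on the core and the rule. By Lemma 1, we can fix $u<u_*$ so that

$$Cu<u_*\min_{i,J}(W^c\mathbf 1_J)_i^\lambda,\qquad \kappa:=-u\tau'(u)/\tau(u)>0.$$

This is the only place where the softness of $\sigma$ is used. Once $\nu$ is fixed, we choose $u'<u_*$, independently of small $\delta$, so that the analogous bound holds for $g^J$ and $H^c$.

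**The residual.** On the core block put $R=\mu^{1/4}R^c$. Give probe column $(J,q)$ the residual $p(\mu)g^{Jq}$ on the core rows. Give probe row $J$ the residual $p(\mu)g^J$ on the core columns. Put $R=0$ elsewhere.

One correction is needed. A probe column of weight $c$ adds $c\mu p(\mu)g^{Jq}\mathbf 1_J^T=O(\sqrt\mu)$ to the core rows of $RH^T$. The core columns with support $J$ sum to $(1+\iota|J|)\mathbf 1_J$. We therefore cancel this term by subtracting $c\mu p(\mu)g^{Jq}/(1+\iota|J|)$ from the residual of each of them. This changes $W^TR$ by $O(\sqrt\mu)$, and only at zeros of those columns. We correct for the probe rows in the same way.

As a result, $\gamma_a=0$ at all positive entries. At the zeros of the core, $\gamma_a$ equals $\mu^{1/4}$ times the corresponding entry of $\Lambda^W$ or $\Lambda^H$, up to $O(\sqrt\mu)$.

**The family.** For $y=(x,\theta)\in\mathbb R^2\times\mathbb R^r$, put

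$$T(y)=\bigl(I+\delta(x_1\mathbf e_1+x_2\mathbf e_2)\mathbf e_0^T\bigr)\operatorname{diag}(e^{\theta_k}),\qquad z(y)=(WT(y),\,T(y)^{-1}H).$$

Apart from scaling, this adds $\delta x_k$ times column $k$ of $W$ to column $0$, and subtracts $\delta x_k$ times row $0$ of $H$ from row $k$, for $k=1,2$. The matrices $T(y)$ form a group that preserves $WH$ and all the zeros of $W$ and $H$. We take these zeros as $\mathcal Z$.

Let $\Omega=\{|x_k|<\bar x,\ |\theta_k|<\bar\theta\}$ with $\bar x<1$, and define

$$\ell(x)=1+\delta\sum_{k=1}^2m_kx_k,\qquad \ell_q(x)=1+\delta\sum_{k=1}^2m_kb_{kq}x_k.$$

**Lemma 3** Fix a sufficiently small $\delta$. For all small $\mu$, the construction defines a positive matrix $X$, and the family is regular on $\Omega$. As $\mu\to0$, uniformly on $\Omega$, the form $G$ tends to the form $\tilde G$ given by (7) for the main rows and columns with zero residual. Also, $\sqrt\mu\,\omega$ tends uniformly to

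$$\begin{aligned}\tilde\omega={}&\sum_q\nu_q\frac{\tau(u\ell_q/\ell)}{\tau(u)}\,d(e^{\theta_0}\ell_q)+de^{-\theta_0}\\&+\sum_{k=1}^2d\bigl(m_k\hat b_ke^{\theta_k}+(n_k-\delta x_k)e^{-\theta_k}\bigr)+\sum_{k\in\Gamma}d\bigl(c_ke^{\theta_k}+c'_ke^{-\theta_k}\bigr),\end{aligned} \tag{13}$$

where the constants $c_k$ and $c'_k$ have finite positive limits as $\delta\to0$.

*Proof* *Conditions (R1) and (R2).* For small $\delta$, the entries in $\mathcal P$ remain positive on the closure of $\Omega$. Any two supports intersect, so $Y$ is positive. Since $p(\mu s)/p(\mu)\to s^\lambda$, the choices of $u$ and $u'$ give $|R_{ij}|\le u_*p(Y_{ij})$ for small $\mu$. This defines $X$ and proves (R1).

Along the family, $R$ is constant and the two gradients are $RH^TT^{-T}$ and $T^TW^TR$. They still vanish on $\mathcal P$, because a row support containing $1$ or $2$ contains $0$, and a column support containing $0$ contains $1$ and $2$. At the zeros of the core they remain positive and of order $\mu^{1/4}$ if $\delta$ is small.

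At the zeros of the probes, (12) gives the following values, all of which are positive.

| Entry | $\gamma_a/p(\mu)$ | Limit of $\gamma_a/\pi_a$ |
|---|---|---|
| Column $(J,q)$, $k=0$ | $uM_0e^{\theta_0}\ell_q$ | $u\ell_q/\ell$ |
| Column $(J,q)$, other $k\notin J$ | $ub_{kq}M_k^Je^{\theta_k}$ | $ub_{kq}$ |
| Row $J$, $k=1,2$ | $u'(N_k-\delta x_kN_0)e^{-\theta_k}$ | $u'$ |
| Row $J$, other $k\notin J$ | $u'N_k^Je^{-\theta_k}$ | $u'$ |

For the last column, we used that the cells where two probes meet add only $O(\sqrt\mu\,p(\mu^2)/p(\mu))=O(\sqrt\mu\,p(\mu))$ to $\pi_a$. This proves (R2).

*Condition (R3).* Tangent vectors lie in $\ker Q$ by (R2). Split a variation into its average over the copies of each row and column, and a remainder. The coefficients in (5) agree on copies, so the remainder contributes only through $Q_W$ and $Q_H$, which are positive definite. It therefore suffices to consider variations that agree on copies.

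Write the main part of such a variation as $\xi'$ and its probe part as $\mu\xi''$. The main cells contribute $Q_0(\xi')+O(\mu^{1/4})|\xi'|^2$ to (5), where

$$Q_0(\xi')=\sum_{ij\text{ main}}\frac{p(Y_{ij})}{Y_{ij}}(\xi'_WH+W\xi'_H)_{ij}^2.$$

By (3) and the full rank of the core, the cells where a probe meets a main row or column contribute at least $\sqrt\mu\,(c|\xi''|^2-C|\xi'|^2)$, with $c,C>0$ independent of $\mu$. The remaining cells have $R_{ij}=0$ and contribute a nonnegative amount. For small $\mu$, uniformly on $\Omega$, the form $Q$ is thus positive definite on the space $\{\xi'\perp\ker Q_0\}$.

If $Q_0(\xi')=0$, full rank gives $\xi'=(WZ,-ZH)$ for an $r\times r$ matrix $Z$. The core rows with support $S$ span $\mathbb R^S$, and their zeros are preserved. Hence $Z_{k'k}=0$ whenever $\Sigma_{k'k}=1$. So $\ker Q_0$ consists exactly of the main parts of tangent vectors, and the above space is complementary to the tangent space. This proves (R3).

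*The limits.* By (3), a cell contributes to (7) at most a constant times its weight times $Y_{ij}p(Y_{ij})$. The total over all cells in probes is $O(\sqrt\mu)$. The residual on the main cells tends to zero, so $G\to\tilde G$.

At a zero of the core, $\tau(\gamma_a/\pi_a)=O(\mu^{-1/4})$ by Lemma 1, and $d\gamma_a=O(\mu^{1/4})$. The numbers $\pi_a$ of the main entries are bounded. Hence the main entries contribute $O(1)$ to $\omega$.

Inserting the table and the weights into (8) gives an expression of the form (13). The positive entries of the probes add only nonnegative constant multiples of $de^{\theta_k}$ and $de^{-\theta_k}$, $k\in\Gamma$, to the limit. We include them in $c_k$ and $c'_k$. □

### 4.3. Existence of a Trap

The variables $x$ will follow the planar system

$$\dot x_k=(1-x_k^2)(Ax)_k\quad(k=1,2),\qquad A=\begin{pmatrix}3&-9\\4&-2\end{pmatrix}. \tag{14}$$

Systems of this type are known from games between two populations with self-interaction [18]. The next proof uses the standard method of average Lyapunov functions [19].

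**Lemma 4** The system (14) has a trap $K_0\subset(-1,1)^2$ that does not contain the origin.

*Proof* Put $V=-4\ln(1-x_1^2)-9\ln(1-x_2^2)$. Then $\dot V=24x_1^2-36x_2^2$. This expression extends to the closed square and equals $-12$ at its corners.

On each edge, the free coordinate moves monotonically with speed at least $2(1-x_k^2)$. So the time that a boundary orbit spends outside given neighborhoods of the corners is uniformly bounded. Let $\Phi_s$ be the flow. For large $s_1$, the integral $\int_0^{s_1}\dot V(\Phi_sx)\,ds$ is negative on the boundary, and hence near it.

This integral is the derivative along the flow of $V_1(x)=\int_0^{s_1}V(\Phi_sx)\,ds-C_1$. Since $\dot V$ is bounded, $V_1\to\infty$ at the boundary. For large $C_1$, we therefore have $V_1(0)<0$, and $\dot V_1<0$ on $\{V_1=0\}$.

The matrix $A$ has trace $1$ and determinant $30$, so $A^T\Pi+\Pi A=I$ has a positive definite solution $\Pi$. For small $C_2>0$, the function $V_2=C_2-x^T\Pi x$ satisfies $\dot V_2<0$ on $\{V_2=0\}$. We take $K_0=\{V_1\le0,\ V_2\le0\}$. □

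Fix $\bar x<1$ so that $K_0\subset(-\bar x,\bar x)^2$.

**Lemma 5** The parameters can be chosen so that the field $F$ of Lemma 3 has a trap $K$ on which its $x$-component does not vanish.

*Proof* By Lemma 3, it suffices to prove the assertion for the system $\tilde G\dot y=-\tilde\omega$ and then to take $\mu$ small. All error terms below refer to $\delta\to0$, unless stated otherwise.

*Expansion of $\tilde\omega$.* Define $\theta^*$ by

$$\theta_0^*=0,\qquad e^{-\theta_k^*}=m_k\bar b_k\ \ (k=1,2),\qquad e^{2\theta_k^*}=c'_k/c_k\ \ (k\in\Gamma).$$

It converges as $\delta\to0$, and we take $\bar\theta>1+\lim\max_k|\theta^*_k|$. By (11), $\tilde\omega$ vanishes at $(0,\theta^*)$. Write $\theta=\theta^*+\delta\psi$ with $\psi$ bounded. By the definition of $\kappa$,

$$\frac{\tau(u\ell_q/\ell)}{\tau(u)}=1-\delta\kappa\bar m\sum_{j=1}^2(b_{jq}-1)x_j+o(\delta).$$

The components of (13) are therefore

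$$\begin{aligned}
\tilde\omega_{\theta_0}&=\delta\Bigl[2\psi_0+\bar m\sum_j\bigl(\kappa+(1-\kappa)\bar b_j\bigr)x_j\Bigr]+o(\delta),\\
\tilde\omega_{\theta_k}&=\delta\,(\hat b_k/\bar b_k)\bigl[2\psi_k+\bar m\bar b_k^2x_k/\hat b_k\bigr]+o(\delta)&&(k=1,2),\\
\tilde\omega_{\theta_k}&=\delta\sqrt{c_kc'_k}\,\bigl[2\psi_k\bigr]+o(\delta)&&(k\in\Gamma),\\
\tilde\omega_{x_k}&=\delta^2\bar m\Bigl(\bar b_k(\psi_0+\psi_k)-\kappa\bar m\sum_j\Bigl(\sum_q\nu_qb_{kq}b_{jq}-\bar b_k\Bigr)x_j\Bigr)+o(\delta^2)&&(k=1,2).
\end{aligned}$$

Denote the expressions in square brackets by $2\zeta_0,\dots,2\zeta_{r-1}$. Then $\zeta-\psi$ is a fixed linear function of $x$. In terms of $\zeta$,

$$\tilde\omega_\theta=\delta\bigl(\Theta\zeta+o(1)\bigr),\qquad -\tilde\omega_x=\delta^2\bigl(\bar m^2A_\nu x+O(|\zeta|)+o(1)\bigr), \tag{15}$$

where $\Theta$ is a constant positive diagonal matrix and

$$(A_\nu)_{kj}=\kappa\Bigl(\sum_q\nu_qb_{kq}b_{jq}-\frac{\bar b_k}2\Bigr)+\frac{1-\kappa}2\,\bar b_k\bar b_j+\frac{\bar b_k^3}{2\hat b_k}I_{kj}.$$

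As $\nu\to0$, we have $(\bar b_1,\bar b_2)=\nu(\frac74,\frac23)+O(\nu^2)$. Since $\hat b_k\ge\bar b_k$, the last two terms are $O(\nu^2)$. Thus

$$A_\nu=\kappa\nu\begin{pmatrix}1-\frac78&\frac12-\frac78\\[2pt]\frac12-\frac13&\frac14-\frac13\end{pmatrix}+O(\nu^2)=\frac{\kappa\nu}{24}A+O(\nu^2).$$

Fix $\nu$ so small that $A_\nu$ is invertible and $K_0$ is still a trap when $A$ is replaced by $A_\nu$ in (14).

*Expansion of $\tilde G$.* We have

$$\tilde G=\frac1\eta\sum_{a\in\mathcal P\text{ main}}\pi_az_a\,(d\ln z_a)^2-\sum_{ij\text{ main}}\frac{p(Y_{ij})}{Y_{ij}}(W\,dH)_{ij}^2.$$

The main entries of $Y$ are bounded above and away from zero, and $W\,dH=O(|d\theta|+\delta|dx|)$. All but four of the entries satisfy $d\ln z_a=\pm d\theta_k+O(\delta)\,dx$. The exceptions are the barrier entries

$$\delta e^{\theta_0}(1+x_k+\delta x_{3-k}),\qquad \delta e^{-\theta_k}(1-x_k)\qquad(k=1,2).$$

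For each of them, the value of $\pi_a$ at $\theta=0$ has a positive limit as $\delta\to0$. This limit depends neither on $x$ nor on the constants in the barrier weights. We give the barrier the weight $\eta\sqrt\delta$ divided by this limit.

The two exceptional entries for $k$ then contribute $\delta^{3/2}\bigl(\frac1{1+x_k}+\frac1{1-x_k}+o(1)\bigr)$ to the coefficient of $dx_k^2$. Consequently,

$$\tilde G_{xx}=\delta^{3/2}\Bigl(\operatorname{diag}\frac2{1-x_k^2}+o(1)\Bigr),\qquad \tilde G_{x\theta}=O(\delta),\qquad \tilde G_{\theta\theta}=G_0+o(1). \tag{16}$$

The matrix $G_0$ is constant, and it is positive definite by (9).

*The trap.* By (15) and (16), the equation $\tilde G\dot y=-\tilde\omega$ gives

$$|\dot\theta|=O(\delta)(1+|\dot x|),\qquad |\dot x|=O(\sqrt\delta)+O(\delta^{-1/2})|\dot\theta|.$$

Hence $\dot x=O(\sqrt\delta)$ and $\dot\theta=-\delta(G_0^{-1}\Theta\zeta+o(1))$. It follows that

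$$\dot\zeta=-G_0^{-1}\Theta\zeta+o(1),\qquad \frac{\dot x_k}{\sqrt\delta}=\frac{\bar m^2}2(1-x_k^2)(A_\nu x)_k+O(|\zeta|)+o(1).$$

These estimates are uniform for $x\in K_0$ and bounded $\zeta$, and the constant in $O(|\zeta|)$ does not depend on $\delta$.

Put $K=\{x\in K_0,\ \zeta^TG_0\zeta\le h^2\}$, and choose first $h$ and then $\delta$ small. The second estimate shows that $\dot x\ne0$ on $K$, and that $V_1$ and $V_2$ decrease strictly where they vanish. By the first, the derivative of $\zeta^TG_0\zeta$ is $-2\zeta^T\Theta\zeta+o(1)$, which is negative where $\zeta^TG_0\zeta=h^2$. Thus $K$ is a trap. □

### 4.4. Completion of the Proof

Fix the matrix $X$ and the trap $K$ of Lemma 5. The core alone has more than $r$ rows and columns, so $m,n>r$.

We first show that $K$ persists for all $X'$ near $X$. Take $y_*\in K$ and an affine subspace of $\mathbb R^{\mathcal P}$ through $z(y_*)$ that is complementary to the tangent space. By (R3) and the implicit function theorem, the error function for $X'$, restricted to this subspace, has a critical point near $z(y_*)$ that depends continuously on $X'$.

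The error function is invariant under the group of matrices $T(y)$, whose orbit through this point is still complementary to the subspace. So the point is critical in $\mathbb R^{\mathcal P}$, and so is its whole orbit. Acting on it by $T(y_*)^{-1}T(y)$ gives a family close to $z(y)$.

On a neighborhood of $K$, the ranks and strict inequalities in (R1) and (R2) persist. The tangent space lies in the kernel of the Hessian, and the remaining eigenvalues stay positive. The new family is therefore regular. Its field is uniformly close to $F$ on $K$, so the conclusion of Lemma 5 holds for an open set of data.

Now fix any matrix in this set and apply Lemma 2. This gives the set $U$, the boundedness of the sequence and, by (R2), statement 3.

On $K$, the $x$-component of $F$ is uniformly continuous and has norm at least some $c_*>0$. Choose $s_0$ so small that, for small $\epsilon$, this component changes by at most $c_*/4$ during any $\lceil s_0/\epsilon\rceil$ steps of (10). Summing (10) gives

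$$|x_{l+\lceil s_0/\epsilon\rceil}-x_l|\ge c_*s_0/2$$

for all small $\epsilon$ and all sufficiently large $l$, where $y_l=(x_l,\theta_l)$.

Along the family, column $0$ of $W$ is proportional to $\mathbf w_0+\delta x_1\mathbf w_1+\delta x_2\mathbf w_2$ for three fixed linearly independent vectors. Hence, on $K$, the point $x$ is a Lipschitz function of the normalized column. By (10), $w^{(l)}$ is within $O(\epsilon)$ of that normalized column at $y_l$. This proves statement 1.

Finally, suppose that a subsequence converges to a fixed point of (4). The update is continuous on pairs with entries at least $\epsilon$, so the subsequence shifted by $\lceil s_0/\epsilon\rceil$ converges to the same point. This contradicts statement 1 and proves statement 2. □

## 5. Conclusion

For each of the eight updates covered by [6] and each $r\ge6$, the maximum is the only convex floor between $\max(1,s)$ and $1+s$ that guarantees global convergence. With any other such floor, there are open sets of data and initial values on which a normalized basis vector keeps moving by a fixed amount, however small $\epsilon$ is.

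In our examples the motion takes place on the time scale $1/\epsilon$, and $WH$ eventually stays within $O(\epsilon)$ of a fixed matrix, so it is hardly visible in the error. The matrices may be very large, and we have not estimated their size. We have not decided the cases $r\le5$, nor treated nonconvex floors.
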